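# A Short Proof of the Performance Bounds of Model Predictive Control with Terminal Costs in the Region of Decreasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider model predictive control (MPC) with a nonnegative terminal cost that the Bellman operator does not increase. Li, Karapetyan, Lygeros, Johansson and Mårtensson gave four bounds on its infinite horizon suboptimality. Three concern stabilizable and detectable linear quadratic problems with positive definite control weight. The fourth concerns constrained problems, at states of finite optimal cost. We prove all four, with the same or smaller constants, by summing two one-step relations along the closed-loop trajectory. The first is the classical cost decrease inequality. The second comes from the stationarity condition of unconstrained MPC, and gives the optimality gap exactly without any comparison of feedback gains.

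## 1. Introduction

Model predictive control (MPC) replaces an infinite horizon problem by one with finitely many stages and a terminal cost, and applies the first control of its solution. The loss caused by this replacement depends on the horizon and on the error in the terminal cost. Working in the dynamic programming framework of Bertsekas (2022), Li et al. (2022) quantified this dependence for terminal costs in the *region of decreasing*, that is, those that the Bellman operator does not increase. Their main result consists of four bounds. For linear quadratic regulation (LQR) they give a contraction bound, a monotonicity bound and a Newton step bound (their Props. 5, 7 and 10). For constrained problems they give a bound along the optimal trajectory (their Prop. 13).

In this work, we give a shorter proof of all four bounds. The original treatment proves each one separately. It uses three theorems on Riccati difference equations from Bitmead and Gevers (1991), a weighted norm, an identity of Hewer (1971), a perturbation estimate for the feedback gain, and a lemma from abstract dynamic programming. We import only the classical LQR theorem, which is already needed to state the bounds.

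The main change is in the Newton step bound. The usual route expresses the loss through the error in the gain, and then estimates that error by perturbing a matrix inverse. We express the loss through a gradient instead. The optimality condition of MPC gives this gradient directly, so no perturbation estimate is needed. The other three bounds, and closed-loop stability, follow from one elementary lemma.

That lemma is not new. Its summation argument is standard in MPC (Mayne et al., 2000) and in nonnegative cost dynamic programming (Bertsekas and Shreve, 1978), and its LQR form goes back to Bitmead et al. (1985). Its comparison with the optimal trajectory is the one Li et al. use for constrained problems. The saving here is that, once proved, the lemma also replaces their separate matrix arguments.

Writing the suboptimality of a quadratic through its gradient is also familiar, as the Newton decrement (Boyd and Vandenberghe, 2004). Fazel et al. (2018) use a related device for policy gradient methods. Among later studies of MPC, Shi et al. (2023) obtain a quadratic bound by perturbation analysis. They allow model errors and general positive semidefinite terminal matrices, but require a positive definite state weight and a sufficiently small error or long horizon. Sun and Cantoni (2023) treat time-varying systems under uniform controllability and observability, using contraction in a Riemannian metric.

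For terminal costs in the region of decreasing, our contributions are as follows:

1. We give a short, self-contained proof of the four bounds of Li et al. under their assumptions.
2. For unconstrained LQR, the proof gives an exact formula for the optimality gap, and a Newton step constant no larger than theirs.
3. As a supplement, we show that the Newton step bound also holds with an explicit constant that is independent of the terminal cost and the horizon.

## 2. Performance Bounds for the Linear Quadratic Problem

### 2.1 Preliminaries

We use notation that also covers Section 3. The system is $x_{k+1}=f(x_k,u_k)$, with states in a set $X$, controls in nonempty sets $U(x_k)$, and stage cost $g(x_k,u_k)\in[0,\infty]$. For a stationary policy $\mu$, let $J_\mu(x)$ be its total cost from $x$. Let $J^*(x)$ be the infimum of the total cost over all control sequences. A policy $\mu^*$ is optimal if $J_{\mu^*}=J^*$.

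For $J:X\to[0,\infty]$, define
$$
(TJ)(x)=\inf_{u\in U(x)}\{g(x,u)+J(f(x,u))\},\qquad (T_\mu J)(x)=g(x,\mu(x))+J(f(x,\mu(x))).
$$
Both operators preserve pointwise inequalities, and $TJ\le T_\mu J$. Along the trajectory of $\mu$ from $x_0$,
$$
(T_\mu^NJ)(x_0)=\sum_{k=0}^{N-1}g(x_k,\mu(x_k))+J(x_N).\tag{1}
$$
An MPC policy with terminal cost $J$ and horizon $\ell\ge1$ is a policy $\tilde\mu$ satisfying
$$
T_{\tilde\mu}(T^{\ell-1}J)=T^\ell J.\tag{2}
$$

In the LQR problem, $X=\mathbb R^n$, $U(x)=\mathbb R^m$, and
$$
f(x,u)=Ax+Bu,\qquad g(x,u)=x'Qx+u'Ru,
$$
with $Q\ge0$ and $R>0$ in the semidefinite order. We assume that $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable. The latter means that $Aw=\lambda w$, $Qw=0$ and $|\lambda|\ge1$ imply $w=0$. A matrix is *stable* if its spectral radius is less than one.

If $J(x)=x'Kx$ with $K\ge0$, minimizing over $u$ gives $(TJ)(x)=x'F(K)x$, where
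$$
F(K)=A'\big(K-KB(B'KB+R)^{-1}B'K\big)A+Q.\tag{3}
$$
The MPC policy is then $\tilde\mu(x)=\tilde Lx$, with
$$
\overline K=F^{\ell-1}(K),\qquad \tilde L=-(B'\overline KB+R)^{-1}B'\overline KA.
$$

We use the classical LQR theorem (Kučera, 1972; Anderson and Moore, 1990): *under the above assumptions, $F$ has a unique positive semidefinite fixed point $K^*$, and $J^*(x)=x'K^*x$. The policy $\mu^*(x)=L^*x$ with $L^*=-(B'K^*B+R)^{-1}B'K^*A$ is optimal, and $A+BL^*$ is stable.* We allow $K^*$ to be singular.

Throughout, we write
$$
D=A+BL^*,\quad \tilde D=A+B\tilde L,\quad E=\overline K-K^*,\quad H=B'K^*B+R,\quad G=BH^{-1}B'.
$$
The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. Since $\|P\|=\max_{\|x\|=1}x'Px$ for $P\ge0$, this norm is monotone on positive semidefinite matrices. As in Li et al., let
$$
\alpha=\min\{\|D\|^2,1\},\qquad \beta_\ell=\min\{\|D^{\ell-1}\|^2,1\}.
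$$

### 2.2 Region of Decreasing

The regions of decreasing for functions and for matrices are
$$
\mathcal D(X)=\{J:X\to[0,\infty]\mid TJ\le J\},\qquad \mathcal D=\{K\ge0\mid F(K)\le K\}.
$$
The condition $K\ge0$ is implicit in Li et al., who define the matrix order only between positive semidefinite matrices. Example 11 shows that it is needed.

**Lemma 1.** *Let $J\in\mathcal D(X)$ and let $\tilde\mu$ satisfy (2). Then*
$$
J^*\le J_{\tilde\mu}\le T^\ell J\le\dots\le TJ\le J.\tag{4}
$$
*If $\mu^*$ is optimal, $J^*(x_0)<\infty$, and $\{x_k^*\}$ is the trajectory of $\mu^*$ from $x_0$, then for all $j\ge0$,*
$$
(T^jJ)(x_0)-J^*(x_0)\le J(x_j^*)-J^*(x_j^*).\tag{5}
$$

**Proof.** For any policy $\mu$ and any $W:X\to[0,\infty]$,
$$
T_\mu W\le W\quad\Longrightarrow\quad J_\mu\le W.\tag{6}
$$
Indeed, iterating gives $T_\mu^NW\le W$, so by (1) every partial sum of the cost is at most $W$.

Applying $T$ repeatedly to $TJ\le J$ shows that $T^jJ$ is nonincreasing in $j$. Hence $T_{\tilde\mu}(T^\ell J)\le T_{\tilde\mu}(T^{\ell-1}J)=T^\ell J$, and (6) gives (4).

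Let $C$ be the cost of the first $j$ stages of $\mu^*$ from $x_0$. Then $(T^jJ)(x_0)\le(T^j_{\mu^*}J)(x_0)=C+J(x_j^*)$, while $J^*(x_0)=C+J^*(x_j^*)<\infty$. Subtracting gives (5). ∎

**Lemma 2.** *In the LQR problem, let $K\in\mathcal D$. Then $\tilde D$ is stable, and $J_{\tilde\mu}(x)=x'K_{\tilde L}x$, where $K_{\tilde L}$ is the unique solution $P$ of $P=\tilde D'P\tilde D+Q+\tilde L'R\tilde L$.*

**Proof.** By (4), the partial sums of the cost series
$$
K_{\tilde L}=\sum_{k\ge0}(\tilde D^k)'(Q+\tilde L'R\tilde L)\tilde D^k
$$
are bounded by $K$, so the series converges. Suppose $\tilde Dw=\lambda w$ with $w\in\mathbb C^n$ and $|\lambda|\ge1$. Then $\sum_k|\lambda|^{2k}\,\bar w'(Q+\tilde L'R\tilde L)w<\infty$, which forces $Qw=0$ and $\tilde Lw=0$. Thus $Aw=\lambda w$, and $w=0$ by detectability. So $\tilde D$ is stable. The series solves the stated equation, and iterating the equation shows that it is the only solution. ∎

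### 2.3 Performance Bounds via Monotonicity

The monotonicity and contraction bounds follow by taking norms in Lemma 1.

**Proposition 3.** *In the LQR problem, let $K\in\mathcal D$ and $\ell\ge1$. Then*
$$
\|E\|\le\beta_\ell\|K-K^*\|,\tag{7}
$$
$$
\|K_{\tilde L}-K^*\|\le\alpha\beta_\ell\|K-K^*\|.\tag{8}
$$
*Moreover, for all $\rho\in[0,1)$ and $0<c_1\le c_2$,*
$$
\|K_{\tilde L}-K^*\|\le\frac{c_2}{c_1(1-\rho)}\Big(\rho+\frac{c_2}{c_1}\alpha\Big)\beta_\ell\|K-K^*\|.\tag{9}
$$

**Proof.** Here $x_j^*=D^jx_0$, so Lemma 1 gives
$$
0\le K_{\tilde L}-K^*\le F^i(K)-K^*\le(D^j)'(K-K^*)D^j,\qquad 0\le j\le i\le\ell.\tag{10}
$$
Taking norms with $i=\ell-1$ and $j\in\{0,\ell-1\}$ gives (7), and also (8) when $\alpha=1$. When $\alpha<1$, take $i=j=\ell$ and use $\|D^\ell\|^2\le\|D\|^2\|D^{\ell-1}\|^2=\alpha\beta_\ell$. Finally, the coefficient in (9) is at least $\alpha\beta_\ell$. ∎

**Remark 4.** Inequality (8) is Prop. 7 of Li et al. Their Prop. 5 is (9), with $\sqrt\rho$ a weighted norm of $\tilde D$ and $c_1,c_2$ the equivalence constants of that norm. That (8) implies (9) is their observation (their Remark 8).

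### 2.4 Performance Bounds via Stationarity

We now compute the optimality gap exactly, and read off the Newton step bound.

**Proposition 5.** *In the LQR problem, let $K\in\mathcal D$ and $\ell\ge1$. Then*
$$
K_{\tilde L}-K^*=\sum_{k\ge1}(\tilde D^k)'\,EGE\,\tilde D^k.\tag{11}
$$
*Consequently, with $\tilde\gamma=\|G\|\sum_{k\ge1}\|\tilde D^k\|^2<\infty$,*
$$
\|K_{\tilde L}-K^*\|\le\tilde\gamma\,\|F^{\ell-1}(K)-K^*\|^2\le\tilde\gamma\,\beta_\ell^2\|K-K^*\|^2.\tag{12}
$$

**Proof.** Fix $x$ and let $q(u)=g(x,u)+J^*(Ax+Bu)$. This quadratic has Hessian $2H>0$, and its minimum is $J^*(x)$ because $F(K^*)=K^*$. Completing the square,
$$
q(u)-J^*(x)=\tfrac14\,\nabla q(u)'H^{-1}\nabla q(u).
$$
By (2), the control $\tilde Lx$ minimizes $q(u)+(Ax+Bu)'E(Ax+Bu)$. Therefore
$$
\nabla q(\tilde Lx)=-2B'E\tilde Dx.\tag{13}
$$
Along the closed-loop trajectory $x_k=\tilde D^kx_0$, these two relations give
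$$
g(x_k,\tilde Lx_k)+J^*(x_{k+1})-J^*(x_k)=x_{k+1}'EGE\,x_{k+1}.\tag{14}
$$
By Lemma 2, $\tilde D^k\to0$ geometrically, so $J^*(x_k)\to0$ and $\tilde\gamma<\infty$. Summing (14) over $k\ge0$ gives (11). Taking norms and using (7) gives (12). ∎

**Remark 6.** Lemma 9 and Prop. 10 of Li et al. are the bounds in (12) with the constant
$$
\gamma=\eta^2\|H\|\sum_{k\ge0}\|\tilde D^k\|^2,\quad 
\eta=\|H^{-1}\|\,\|B\|\Big(\|A\|+\|B\|\,\|(B'\overline KB+R)^{-1}\|\,\|B'\overline KA\|\Big).\tag{15}
$$
The expression in large parentheses is at least $\|\tilde D\|$. Also $\|H\|\|H^{-1}\|\ge1$ and $\|H^{-1}\|\|B\|^2\ge\|G\|$. Hence
$$
\gamma\ge\|G\|\,\|\tilde D\|^2\sum_{k\ge0}\|\tilde D^k\|^2\ge\tilde\gamma,
$$
so (12) implies both results with their explicit constant. For $n=1$, the first inequality in (12) is an equality. Algebraically, (11) is Hewer's identity with the gain error eliminated. The proof above reaches it without forming that error.

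This completes the proof of the three LQR bounds. Both $\gamma$ and $\tilde\gamma$ depend on $K$ and $\ell$. The following supplement removes this dependence and is not needed for any of the four bounds. Its proof is in Appendix A.

**Proposition 7.** *In the LQR problem, let $\gamma^*=\|G\|\,\big\|\sum_{k\ge1}(D^k)'D^k\big\|$. For all $K\in\mathcal D$ and $\ell\ge1$,*
$$
\|K_{\tilde L}-K^*\|\le\gamma^*\|E\|^2\le\gamma^*\beta_\ell^2\|K-K^*\|^2.\tag{16}
$$
*If $n=1$, no smaller constant is valid for all such $K$ and $\ell$.*

## 3. Performance Bound for Constrained Problems

In the constrained LQR problem, the controls lie in $U\subset\mathbb R^m$, and the stage cost is set to $\infty$ for states outside $\hat X\subset\mathbb R^n$. Both sets are compact and convex, with the origin in their interiors. A terminal constraint is imposed by setting $J=\infty$ outside the terminal set. This is an instance of the general problem of Section 2.1, for which we state the bound.

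**Proposition 8.** *Let $J\in\mathcal D(X)$, let $\tilde\mu$ satisfy (2), and let $\mu^*$ be optimal. Let $J^*(x_0)<\infty$, and let $\{x_k^*\}$ be the trajectory of $\mu^*$ from $x_0$. Then*
$$
J_{\tilde\mu}(x_0)-J^*(x_0)\le(T^\ell J)(x_0)-J^*(x_0)\le J(x_\ell^*)-J^*(x_\ell^*).\tag{17}
$$
*If $0\le\hat J\le J^*$, then also*
$$
J_{\tilde\mu}(x_0)-J^*(x_0)\le(T_{\mu^*}^\ell J)(x_0)-(T_{\mu^*}^\ell\hat J)(x_0)=J(x_\ell^*)-\hat J(x_\ell^*).\tag{18}
$$

**Proof.** Lemma 1 with $j=\ell$ gives (17). The equality in (18) follows from (1), since the first $\ell$ stage costs and $\hat J(x_\ell^*)\le J^*(x_\ell^*)$ are finite. The inequality then follows from (17) and $\hat J\le J^*$. ∎

**Remark 9.** This is Prop. 13 of Li et al., including the extension to nonlinear systems and state-dependent control constraints in their Remark 14. The condition $J^*(x_0)<\infty$ only excludes states at which the left sides read $\infty-\infty$.

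In the constrained LQR problem, $\mu^*$ always exists. The total cost is a sum of nonnegative lower semicontinuous functions on the compact space $U^{\mathbb N}$, so there is an optimal control sequence from each $x$. Let $\mu^*(x)$ be its first control. Then $T_{\mu^*}J^*\le J^*$, and (6) shows that $\mu^*$ is optimal.

## 4. Numerical Studies

Both examples use the scalar problem $A=2$, $B=Q=R=1$. Here $F(K)=1+4K/(1+K)$, $K^*=2+\sqrt5$ and $D=(3-\sqrt5)/2$. In (9) we take $c_1=c_2=1$ and $\rho=\tilde D^2$, the values given by the definitions of Li et al. in dimension one.

**Example 10 (Comparison of the bounds).** Let $K=7$ and $\ell=1$. Then $F(K)=9/2$, so $K\in\mathcal D$. We have $\tilde D=1/4$ and $K_{\tilde L}=13/3$. The gap and its bounds are as follows.

| $K_{\tilde L}-K^*$ | (9) | (8) | (12) with $\gamma$ | (16) | (12) with $\tilde\gamma$ |
|---|---|---|---|---|---|
| 0.0973 | 0.614 | 0.403 | 21.9 | 0.249 | 0.0973 |

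**Example 11 (Role of the assumptions).** The negative number $K=2-\sqrt5$ satisfies $F(K)=K$, but gives $\tilde D=(3+\sqrt5)/2>1$. So the condition $K\ge0$ cannot be dropped.

Next let $K=0\notin\mathcal D$ and $\ell=3$. Then $\overline K=3$, $\tilde D=1/2$ and $K_{\tilde L}=13/3$. The gap is about $0.097$, while the right side of (9) is about $0.048$. So the condition $F(K)\le K$ cannot be dropped from the contraction bound, even when the closed loop is stable. In particular, the extension to $K\notin\mathcal D$ mentioned without proof in Remark 8 of Li et al. fails in general. Their propositions are unaffected.

## 5. Conclusion

For terminal costs in the region of decreasing, the four bounds of Li et al. follow from two one-step relations. The cost decrease inequality, together with a comparison with the optimal trajectory, gives the constrained, monotonicity and contraction bounds. The stationarity identity (14) gives the exact optimality gap for unconstrained LQR, and hence the Newton step bound.

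## Appendix A. Proof of Prop. 7

We sum along the optimal trajectory instead of the MPC trajectory, as Fazel et al. (2018) and Bu et al. (2019, Theorem 6.5) do in their analyses of policy optimization.

**Proof.** Let $\Delta=K_{\tilde L}-K^*$. By (10), $0\le\Delta\le E$. Hence $-E\le E-2\Delta\le E$, and $\|E-2\Delta\|\le\|E\|$.

Fix $x$, and set
$$
y=\tilde Dx,\qquad z=Dx,\qquad v=(\tilde L-L^*)x,\qquad w=z-y=-Bv.
$$
Since $L^*x$ minimizes $q$, we have $\nabla q(\tilde Lx)=2Hv$. So (13) reads $Hv=-B'Ey=-B'E(z+Bv)$, which gives
$$
w=GEy=B(H+B'EB)^{-1}B'Ez.
$$
As $0\le B(H+B'EB)^{-1}B'\le G$, it follows that $\|w\|\le\|G\|\|E\|\|z\|$.

By (11), $x'\Delta x=y'\Delta y+y'EGEy=y'\Delta y+w'Ey$. Substituting $y=z-w$,
$$
x'\Delta x-z'\Delta z=w'(E-2\Delta)z-w'(E-\Delta)w\le\|G\|\,\|E\|^2\|z\|^2.
$$
Apply this with $x=D^kx_0$ and sum over $k\ge0$. Since $D$ is stable, we obtain
$$
\Delta\le\|G\|\,\|E\|^2\sum_{k\ge1}(D^k)'D^k.
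$$
Taking norms and using (7) gives (16).

For $n=1$, take $\ell=1$ and $K=K^*+\varepsilon$ with $\varepsilon>0$. Using the control $L^*x$ in the minimization that defines $F$ gives $F(K)\le K^*+D^2\varepsilon\le K$, so $K\in\mathcal D$. As $\varepsilon\to0$ we have $\tilde D\to D$, and (11) gives
$$
\frac{\Delta}{\varepsilon^2}=\frac{G\tilde D^2}{1-\tilde D^2}\longrightarrow\frac{GD^2}{1-D^2}=\gamma^*.
$$
Thus no smaller constant is valid. ∎
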